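# Undecidable existence and nonconvergent discrete approximations for linear-quadratic inclusions with one binary control

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard strongly convergent discrete approximations of nonconvex ordinary and neutral differential inclusions use a penalty built from the unknown optimal solution. We prove that in general no procedure based on the data can replace this information. We consider autonomous problems, of unrestricted dimension, with a rational positive semidefinite quadratic cost and velocities in a cube, one velocity being restricted to $\pm1$. A subset of the unit square is the relation between an initial and a terminal coordinate of the optimal trajectories of such a problem if and only if it is effectively analytic. Consequently, existence of an optimal solution is $\Sigma^1_1$-complete for one fixed system with variable initial state. Another system has optimal solutions for all initial states in a segment, but no sequence of Borel approximations approaches them for all these states. A coordinate of a unique optimal trajectory can end at any hyperarithmetical number in $[0,1]$.

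*Keywords:* Discrete approximations; Differential inclusions; Existence of optimal solutions; Relaxation stability; Analytic sets

## 1. Introduction

Fix a delay $\tau>0$, a continuous matrix function $A$, a set-valued mapping $F$ and a closed set $\Omega$. Denote by $(P)$ the problem

$$\text{minimize}\quad \varphi(x(a),x(b))+\int_a^b f\big(x(t),x(t-\tau),\dot x(t),\dot x(t-\tau),t\big)\,dt \tag{1.1}$$

among arcs with a prescribed history that satisfy

$$\dot x(t)-A(t)\dot x(t-\tau)\in F(x(t),x(t-\tau),t)\ \text{ a.e.},\qquad (x(a),x(b))\in\Omega. \tag{1.2}$$

Wang [18] studied Euler approximations of $(P)$, following Mordukhovich [11] and Mordukhovich and Wang [12]. Apart from continuity hypotheses, [18] assumes that $F$ is locally bounded and Lipschitzian, that $f$ is convex in the velocities, and that $(P)$ is *relaxation stable*, meaning that convexifying $F$ does not lower the infimum. The conclusion is that discrete optimal trajectories converge strongly to a given optimal solution $\bar x$. The discrete cost, with step $h_N$, contains the term

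$$\sum_j\int_{t_j}^{t_{j+1}}\Big|\frac{x_N(t_{j+1})-x_N(t_j)}{h_N}-\dot{\bar x}(t)\Big|^2dt. \tag{1.3}$$

This device is still standard; see, for example, [4]. It is harmless in the derivation of necessary conditions, but it is unavailable to someone who wants to solve $(P)$ numerically. Two questions arise. Can (1.3) be replaced by something constructed from the data? Can one tell from the data whether $\bar x$ exists?

We answer both questions negatively for the following subclass of $(P)$. Let $C,D$ be rational matrices of the same size with $n\ge4$ columns, and let $b$ be a positive integer. We call $(C,D,b)$ a *system*. For $\lambda\in[0,1]$, problem $(Q_\lambda)$ is

$$\text{minimize}\quad J[x]=\int_0^b|Cx(t)+D\dot x(t)|^2dt \tag{1.4}$$

over absolutely continuous arcs with

$$\dot x(t)\in U:=\{-1,1\}\times[-1,1]^{n-1}\ \text{ a.e.},\qquad x(0)=\xi_\lambda:=(0,1,\lambda,0,\dots,0). \tag{1.5}$$

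There are no state constraints, and the right endpoint is free. The only nonconvexity is the condition $\dot x_1=\pm1$.

Our main result, Theorem 4.2, describes the sets

$$S(C,D,b):=\{(\lambda,x_4(b))\mid \lambda\in[0,1],\ x\text{ is optimal for }(Q_\lambda)\}.$$

They are always effectively analytic, and every effectively analytic subset of $[0,1]^2$ occurs. We obtain the following consequences.

- For one fixed system, existence of an optimal solution is a non-Borel property of $\lambda$, and it is $\Sigma^1_1$-complete for rational $\lambda$. The same holds for relaxation stability in an associated family with endpoint constraints (Corollary 4.3).
- For another system every $(Q_\lambda)$ is solvable. Yet every sequence of approximations that are Borel in $\lambda$ has, for some $\lambda$, upper limiting distance at least $1/2$ from the set of optimal solutions (Theorem 5.1).
- Even when the optimal solution is unique, its terminal state can encode any hyperarithmetical set, such as the set of true sentences of arithmetic (Theorem 5.2).

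All problems $(Q_\lambda)$ that we construct have infimum zero, so they are relaxation stable and satisfy the hypotheses listed above. The number of binary controls is optimal: with none, an explicit Euler scheme converges strongly (Proposition 5.4).

The examples transfer to every delay $\tau$ and every constant matrix $A$. Prescribe the history $x\equiv\xi_\lambda$ and substitute $x(t)-Ax(t-\tau)+A\xi_\lambda$ for $x(t)$ in (1.4)–(1.5). By the method of steps this is a bijection of arcs, bi-Lipschitz in the uniform norm, and it produces a neutral problem (1.1)–(1.2) with convex quadratic $f$. We therefore work with $A=0$. Our dimensions are large, our quadratic forms are only semidefinite, and we claim no stability under perturbation of $C$ and $D$.

Existence without convexity is classical when the state enters both the dynamics and the cost linearly [14]. In the opposite direction, Łojasiewicz and Sussmann [10] found reachable sets and value functions that are not subanalytic. Undecidability in quantum control is proved in [3], and quadratic programming with one negative eigenvalue is NP-hard [15].

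The closest work known to us concerns systems with piecewise constant derivatives. These simulate Turing machines [2]. By accumulating switches in finite time, they reach all arithmetical levels [1] and the hyperarithmetical levels below $\omega^\omega$ [5], in dimensions that grow with the level. Those constructions use many polyhedral regions, which need not be closed. Here only two closed convex regimes are available, and the whole class $\Sigma_1^1$ is reached in a fixed dimension.

We take accelerated computation from [1] and the use of recurrence to obtain $\Sigma^1_1$-hardness from [7]. The tanks of Section 2 resemble the clearing policies of [9]. The expressive power of the map $k\mapsto 2k$, used in Section 3, goes back to [16].

We use the following standard facts from effective descriptive set theory [13,17]. Write $\mathbb N=\{1,2,\dots\}$. For a triple $\alpha=(\alpha^1,\alpha^2,\alpha^3)$ of binary sequences, let $\alpha|k$ be its prefix of length $k$, and put $\langle\alpha^i\rangle=\sum_{k\ge1}\alpha^i_k2^{-k}$.

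- **(D1)** A set $G$ of such triples is $\Pi^0_2$ if $G=\{\alpha\mid\forall i\,\exists k\ R(i,\alpha|k)\}$ with $R$ decidable. A subset of $[0,1]^2$ is *effectively analytic*, or $\Sigma^1_1$, exactly when it equals $\{(\langle\alpha^1\rangle,\langle\alpha^2\rangle)\mid\alpha\in G\}$ for such a $G$. Computable images of effectively closed subsets of computable Polish spaces are $\Sigma^1_1$. Complements of $\Sigma^1_1$ sets are called $\Pi^1_1$.
- **(D2)** There is a $\Sigma^1_1$-complete subset of $\mathbb N$. There are disjoint $\Pi^1_1$ sets $B_0,B_1\subset[0,1]$ that no Borel set separates. The latter fact follows by diagonalization from the reduction theorem for $\Pi^1_1$ and the existence of a $\Pi^1_1$ set universal for the coanalytic sets.
- **(D3)** A subset of $\mathbb N$ is *hyperarithmetical* if it is both $\Sigma^1_1$ and $\Pi^1_1$, and a real number is hyperarithmetical if its rational cut is. Every hyperarithmetical set is computable from a binary sequence $\zeta$ for which $\{\zeta\}$ is $\Pi^0_2$. The set of codes of true sentences of first-order arithmetic is hyperarithmetical but not arithmetical.

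## 2. Differential inclusions with one switch

In this section we reproduce a class of nondeterministic discrete systems exactly, using an inclusion whose graph is the union of two convex polyhedra. Vector inequalities are understood coordinatewise.

**Definition 2.1.** A *program* consists of instructions $e=1,\dots,K$, where $K\ge2$, a successor relation $e\to e'$, and data

$$\rho_e\in\{1/2,1\},\qquad g_e,h_e\in\mathbb Q^l,\qquad h_e\ge0.$$

A *run* from $y_0\in\mathbb R^l_+$ is a finite or infinite sequence $1=e_0\to e_1\to\cdots$ for which

$$d_0=1,\qquad d_i=\rho_{e_i}d_{i-1},\qquad y_{i+1}=y_i+d_ig_{e_i}+d_i^2h_{e_i} \tag{2.1}$$

gives $y_{i+1}\ge0$ at every index $i$ of the sequence. Its *duration* is $\sum_id_i$. The coordinates of $y$ are called *registers*.

We impose the following assumption.

- **(A)** Every finite run $e_0,\dots,e_i$ from $y_0$ satisfies $(d_0+\dots+d_i)+d_i<3$.

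Put $\kappa=2K+2$ and $b=3\kappa$. The continuous state is $Z=(y,m,z,w)$, where $y\in\mathbb R^l$, $z,w\in\mathbb R$, and $m=(m_{ej})$ with $1\le e\le K$, $1\le j\le2K$. We regard $m_{ej}$ as the mass in tank $e$ of layer $j$.

Let $L_1$ be the set of odd layers and $L_{-1}$ the set of even layers. Set $\ell_{e0}=2/\rho_e$ and, for $1\le j\le 2K$,

$$\ell_{ej}=\begin{cases}2,& j\in\{2e-1,\,2K\},\\ 1,&\text{otherwise.}\end{cases}$$

For $\sigma=\pm1$ define the linear forms

$$p_\sigma=\sum_e\sum_{j\in L_\sigma}\ell_{ej}m_{ej},\qquad r_\sigma=\sum_e\sum_{j\in L_{-\sigma}}\ell_{e,j-1}m_{ej}.$$

A *flow in regime $\sigma$* consists of numbers $u_{ej}\ge0$ for $1\le j\le 2K$, and $v_{ee'}\ge0$ for $e\to e'$, such that

$$u_{ej}=0\ \ (j\in L_{-\sigma}),\qquad \sum_e\sum_{j=1}^{2K}\ell_{ej}u_{ej}=1,\qquad u_{e,2K}=\sum_{e'}v_{ee'}. \tag{2.2}$$

We abbreviate $u_{e'0}=\rho_{e'}\sum_ev_{ee'}$. Let $\Gamma_\sigma$ be the set of pairs $(Z,\dot Z)$ for which

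$$y\ge0,\qquad m\ge0,\qquad w\ge0,\qquad \sigma z\ge0, \tag{2.3}$$

and, for some flow in regime $\sigma$,

$$\begin{aligned}
\dot m_{ej}&=u_{e,j-1}-u_{ej},& \dot z&=\sigma(p_\sigma-r_\sigma),\\
\dot y&=\sum_e\big[(1-\sigma)m_{e2}h_e+u_{e,2K}\,g_e\big],\qquad& \dot w&=2\sigma p_\sigma.
\end{aligned}\tag{2.4}$$

Each $\Gamma_\sigma$ is a projection of a rational polyhedron, and hence is a rational polyhedron. A *solution* is a pair $(Z,\omega)$, with $Z$ absolutely continuous and $\omega$ measurable with values $\pm1$, such that

$$(Z(t),\dot Z(t))\in\Gamma_{\omega(t)}\quad\text{a.e.} \tag{2.5}$$

The initial values are $y=y_0$ and $m_{11}=1$, all other coordinates being zero. We identify switching functions $\omega$ that agree a.e.

By (2.2) and (2.4), in regime $\sigma$ the layers $L_\sigma$ receive nothing, the other layers lose nothing, and

$$\dot p_\sigma=-1,\qquad \dot r_\sigma=1. \tag{2.6}$$

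The second identity uses $\sum_e\ell_{e0}u_{e0}=\sum_e\ell_{e,2K}u_{e,2K}$. The total mass is nonincreasing because $\rho_e\le1$. Thus, for solutions on any interval $[0,b']\subset[0,b]$, both $Z$ and $\dot Z$ are bounded in terms of the program and $|y_0|$.

**Lemma 2.2.** *Suppose that at time $t_0$ a solution has $z=0$ and positive total mass, all of it in one layer $j\in L_\sigma$. Put $T=p_\sigma(t_0)$, and suppose that the solution is defined up to $t_0+T$. Then $\omega=\sigma$ a.e. on $[t_0,t_0+T]$. During this interval layer $j$ is emptied into the next layer, cyclically, and no other layer has an outflow. At its end $z=0$, and $w$ has changed by $\sigma T^2$.*

**Proof.** At $t_0$ we have $r_\sigma=p_{-\sigma}=0$ and $p_\sigma,r_{-\sigma}>0$. Depending on the regime, $\sigma\dot z$ equals $p_\sigma-r_\sigma$ or $r_{-\sigma}-p_{-\sigma}$. Both are positive near $t_0$, so $\sigma z>0$ immediately after $t_0$.

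While $\sigma z>0$, condition (2.3) forces $\omega=\sigma$. Then (2.6) gives

$$p_\sigma(t_0+s)=T-s,\qquad r_\sigma(t_0+s)=s,\qquad \sigma z(t_0+s)=s(T-s).$$

Hence the regime persists until $s=T$, when $p_\sigma=0$. Empty tanks in $L_\sigma$ receive nothing and remain nonnegative, so they have no outflow. Finally, $w$ changes by $2\sigma\int_0^T(T-s)\,ds=\sigma T^2$. $\square$

We call such an interval a *phase*, and $2K$ consecutive phases starting in layer 1 a *cycle*.

**Theorem 2.3.** *Assume* (A). *The solutions of* (2.5) *on $[0,b]$ are in bijection with the infinite runs of duration $3$, and $y(b)=\lim_iy_i$ under this bijection. A finite run of duration $T$ whose last instruction has a successor yields a solution on $[0,\kappa T]$.*

**Proof.** Consider a cycle that starts with $z=w=0$ and with masses $m_e$ in layer 1, where $M=\sum_em_e>0$. By Lemma 2.2 these masses pass unchanged through layers $2,\dots,2K$. Phase $2e-1$ lasts $M+m_e$. Each even phase lasts $M$, except for the last, which lasts $2M$. The cycle therefore takes time $\kappa M$, and at its end

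$$w=\sum_{e=1}^K(M+m_e)^2-(K+3)M^2=\sum_em_e^2-\Big(\sum_em_e\Big)^2. \tag{2.7}$$

Since $w\ge0$, exactly one $m_e$ is nonzero, and $w$ returns to zero.

Denote this nonzero mass by $d$. In phase $j$ the only outflow is $u_{ej}=1/\ell_{ej}$. In phase 2 the vector $y$ increases by $2h_e\int_0^d(d-s)\,ds=d^2h_e$. In phase $2K$ it changes linearly by $dg_e$, and in the other phases it is constant. At the end of the cycle, layer 1 holds masses $\rho_{e'}\theta_{e'}$, where $e'$ ranges over the successors of $e$, $\theta_{e'}\ge0$ and $\sum\theta_{e'}=d$.

Now take a solution on $[0,b]$. Its first cycle ends at $\kappa<b$ and executes $e_0=1$. Suppose that its first $i+1$ cycles execute a run $e_0,\dots,e_i$. The next cycle has $0<M\le d_i$, so it ends before $b$ by (A). By (2.7), its mass lies in the tank of a single successor $e_{i+1}$ and equals $\rho_{e_{i+1}}d_i$. Since $y\ge0$, the run is extended by $e_{i+1}$. Induction produces an infinite run.

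The cycles accumulate at $t^*=\kappa\sum_id_i\le b$, where the total mass is $\lim d_i=0$. If $t^*<b$, then all tanks remain empty on $[t^*,b]$, which contradicts (2.6) in either regime. The duration is therefore $3$.

The run determines the solution. Indeed, all outflows were determined above. In the last phase of a cycle the tanks of layer 1 can only gain mass, and only one of them is nonempty at the end, so the inflows are determined too.

Conversely, given a run, use these flows phase by phase. Then $m\ge0$, and $\sigma z=s(T-s)\ge0$ in a phase of length $T$. We have $y\ge0$ because $h_e\ge0$ and $y_i,y_{i+1}\ge0$. The coordinate $w$ is monotone in each phase. Each odd phase adds at least $d^2$ to it, each even phase before the last subtracts $d^2$, and the last returns it to zero. Thus $w\ge0$.

An infinite run of duration $3$ gives a Lipschitz arc on $[0,b)$, which extends to $b$. Different runs give different arcs. For a finite run, direct the final flow to any successor of its last instruction. $\square$

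## 3. Construction of the discrete systems

The goal of this section is a program whose runs of duration $3$ represent a prescribed $\Pi^0_2$ set. At scale $d=2^{-k}$, the two increments in (2.1) act near the binary positions $k$ and $2k$. We first show that this kind of memory suffices for computation.

**Lemma 3.1.** *Let $\Delta$ be a finite alphabet, and let $W$ be a decidable set of words over $\Delta$, closed under taking prefixes. There are finite sets $\mathcal Q,\mathcal S$, elements $q_1\in\mathcal Q$ and $s_1\in\mathcal S$, a set $\mathcal E\subset\mathcal Q\times\mathcal S$, and a map $\Phi:\mathcal E\times\Delta\to\mathcal Q\times\mathcal S^2$ such that the recursion*

$$(q_{k+1},s_{2k},s_{2k+1})=\Phi(q_k,s_k,\beta_k) \tag{3.1}$$

*is defined for all $k\ge1$ if and only if all prefixes of $\beta\in\Delta^{\mathbb N}$ belong to $W$.*

**Proof.** Call the positions $2^i\le k<2^{i+1}$ row $i$. Formula (3.1) describes a finite automaton that scans one row while writing the next. Each symbol has three tracks.

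On the first track, $s_1$ carries a mark, which is passed from $s_k$ to $s_{2k+1}$. It identifies the last position of every row.

On the second track, $s_1$ carries a dummy letter, $s_{2k}$ copies the letter of $s_k$, and $s_{2k+1}$ receives $\beta_k$. Thus position $2^j(2k+1)$ holds $\beta_k$. Row $i$ lists $\beta_1,\dots,\beta_{2^i-1}$ in a computable order.

Choose a deterministic one-tape Turing machine that takes the first two tracks of a row as input and decides whether $\beta_1\cdots\beta_{2^i-1}\in W$. We may arrange that it starts on the first input cell and uses extra space only to the left of the input.

An entry on the third track is either a gap or a cell of this machine, that is, a tape symbol together with the machine state if the head is there. Odd positions always hold gaps. Deleting the gaps from a row after row 0 gives a machine configuration.

Rows are scanned in one of two modes. In *loading mode*, the first two tracks of $s_k$ are copied to the third track of $s_{2k}$, with the initial machine state on the first cell. Row 0 is scanned in this mode.

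In *stepping mode*, let $c_1,\dots,c_r$ be the cells of the row, extended by blanks on both sides. The next configuration is $c'_0,\dots,c'_r$, where $c'_j$ depends only on $c_{j-1},c_j,c_{j+1}$. The automaton remembers the last two cells read. On reading $c_j$ at position $k$, it writes $c'_{j-1}$ at $2k$. At the last position $k$ of the row, which holds a gap, it writes $c'_r$ at $2k$. All other entries written are gaps.

If the accepting state has just been written, the next row is scanned in loading mode. Otherwise it is scanned in stepping mode. Let $\mathcal E$ consist of the pairs $(q,s)$ in which $s$ does not carry the rejecting state.

Every simulated computation terminates. So (3.1) continues forever exactly when all these computations accept, and in that case arbitrarily long prefixes are tested. Since $W$ is closed under taking prefixes, the assertion follows. $\square$

**Theorem 3.2.** *For every $\Pi^0_2$ set $G$ there are a program and a rational affine map $\lambda\mapsto y_0(\lambda)$ with the following properties for all $\lambda\in[0,1]$.*

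1. *The vector $y_0(\lambda)$ is nonnegative, and* (A) *holds.*
2. *Infinite runs of duration $3$ are in bijection with $\{\alpha\in G\mid\langle\alpha^1\rangle=\lambda\}$. The first register starts at zero, gains either $0$ or $d_i$ at each step, and tends to $\langle\alpha^2\rangle$.*
3. *There are finite runs, with durations arbitrarily close to $3$, whose last instructions have successors.*

**Proof.** *Step 1: auxiliary sequences.* Write $G$ as in (D1). Given $\alpha$, let $\iota(k)$ be the largest $i\in\{0,\dots,k\}$ such that for each $1\le i'\le i$ the relation $R(i',\alpha|k')$ holds for some $k'\le k$. Put $\varepsilon_k=1$ if $\iota(k)>\iota(k-1)$, and $\varepsilon_k=0$ otherwise. Then $\alpha\in G$ exactly when $\varepsilon_k=1$ infinitely often.

Let $k^*$ be the last index $j\le k$ with $\varepsilon_j=1$, or $0$ if there is none. Define

$$I_k^*=1-2^{-k^*},\qquad \nu_k^*=2^k(I_k^*-I_{k-1}^*),\qquad T_k=\sum_{1\le j<k}\nu_j^*4^{-j},$$

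$$\delta_k=\lfloor2^kT_k\rfloor-2\lfloor2^{k-1}T_{k-1}\rfloor.$$

Here $\nu_k^*$ is an integer in $[0,2^k)$. Hence $0\le2^k(T_k-T_{k-1})<2$, and $\delta_k\in\{0,1,2,3\}$. Telescoping gives

$$T_k-2^{-k}<\sum_{j\le k}\delta_j2^{-j}\le T_k. \tag{3.2}$$

The letter $\beta_k=(\alpha_k,\varepsilon_k,\delta_k)$ is computable from $\alpha|k$. Thus the set $W$ of all prefixes of the resulting sequences $\beta$, with $\alpha$ arbitrary, is decidable. Apply Lemma 3.1 to $W$, with $\Delta=\{0,1\}^3\times\{0,1\}\times\{0,1,2,3\}$.

*Step 2: the program.* The initial instruction changes no register and is never repeated. For every $(q,s)\in\mathcal E$ and every letter $(a^1,a^2,a^3,\varepsilon,\delta)\in\Delta$ there is a *reading* instruction, with $\rho=1/2$. Write $(q',s',s'')$ for the corresponding value of $\Phi$. For every $q\in\mathcal Q$ there is a *waiting* instruction, with $\rho=1$.

The successors are as follows.

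- The initial instruction may be followed by any reading instruction with state $q_1$.
- A reading instruction may be followed by any reading instruction with state $q'$. If $\varepsilon=1$, it may also be followed by the waiting instruction with state $q'$.
- A waiting instruction may be followed by itself or by any reading instruction with the same state.

The table lists the registers and their increments at scale $d$. Brackets denote indicators.

| Register | Initial value | Reading | Waiting |
|---|---|---|---|
| output | $0$ | $a^2d$ | $0$ |
| first input | $\lambda$ | $-a^1d$ | $0$ |
| second input | $1-\lambda$ | $-(1-a^1)d$ | $0$ |
| credit | $0$ | $d$ | $-d$ |
| check | $0$ | $-\delta d$ | $d^2$ |
| memory $c\in\mathcal S$ | $\frac12[c=s_1]$ | $-d[c=s]+d^2[c=s']+\frac12d^2[c=s'']$ | $0$ |

The $k$th reading instruction has scale $2^{-k}$. Let $\nu_k$ be the number of waits immediately after it, and put $I_k=\sum_{j\le k}\nu_j2^{-j}$. Nonnegativity of the credit means that

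$$I_k\le1-2^{-k}. \tag{3.3}$$

A finite run with $k$ readings therefore has duration at most $3-2\cdot2^{-k}$. This proves assertion 1. It also shows that every infinite run contains infinitely many readings.

*Step 3: the infinite runs.* We claim that the readings follow (3.1), and that just before the $k$th reading the memory register $c$ equals

$$\sum_{k\le j<2k}2^{-j}[s_j=c]. \tag{3.4}$$

This holds initially. A reading with $s\ne s_k$ would leave in register $s$ at most

$$\sum_{j=k+1}^{2k+1}2^{-j}-2^{-k}<0.$$

A reading with $s=s_k$ produces (3.4) with $k+1$ in place of $k$. This proves the claim.

By Lemma 3.1, the letters of an infinite run form the sequence $\beta$ associated with some $\alpha$ in Step 1. The two input registers stay nonnegative exactly when $\langle\alpha^1\rangle=\lambda$.

Waiting is allowed only when $\varepsilon_k=1$, so (3.3) gives $I_k=I_{k^*}\le I_k^*$. On the other hand, nonnegativity of the check register and (3.2) give

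$$\sum_k\nu_k4^{-k}\ge\sum_k\nu^*_k4^{-k}.$$

Summation by parts turns this into

$$\sum_k(I_k-I_k^*)2^{-k-1}\ge0.$$

Hence $I_k=I_k^*$ and $\nu_k=\nu_k^*$ for all $k$. The run is thus determined by $\alpha$.

Conversely, take any $\alpha$ with $\langle\alpha^1\rangle=\lambda$. The letters $\beta_k$ and the waiting numbers $\nu_k^*$ define an infinite run, by (3.2)–(3.4). Its duration is $2+\lim I_k^*$, which equals $3$ exactly when $\alpha\in G$. This proves assertion 2.

*Step 4: long finite runs.* Choose any $\alpha$ with $\langle\alpha^1\rangle=\lambda$, and follow its run up to the $k$th reading. In that reading replace $\varepsilon_k$ by $1$. This is permitted because the domain of $\Phi$ does not restrict the letter, and all registers remain nonnegative.

The credit is now a positive multiple of $2^{-k}$. Wait until it is zero. The resulting run has duration $3-2^{1-k}$ and ends with an instruction that is its own successor. $\square$

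## 4. Existence of optimal solutions

We now pass from the inclusion (2.5) to the optimization problem (1.4)–(1.5).

**Theorem 4.1.** *For every $\Pi^0_2$ set $G$ there is a system $(C,D,b)$ such that, for every $\lambda\in[0,1]$, the infimum of $(Q_\lambda)$ is zero and its optimal solutions are in bijection with*

$$\{\alpha\in G\mid\langle\alpha^1\rangle=\lambda\}.$$

*The solution corresponding to $\alpha$ satisfies $x_4(b)=\langle\alpha^2\rangle$.*

**Proof.** Form (2.5) for the program of Theorem 3.2. Its initial state is $Z^0+\lambda Z^1$ with rational vectors $Z^0,Z^1$. The first coordinate of $Z$ is the output, which starts at zero and has speed at most $1/2$ by (2.2) and (2.4).

Choose a positive integer $L$ bounding $|\dot Z|$ for all solutions on intervals $[0,b']\subset[0,b]$ and all $\lambda\in[0,1]$. Put $\Lambda=\operatorname{diag}(1,L,\dots,L)$. Describe $\Gamma_\sigma$ by finitely many rational affine inequalities $\gamma_{\sigma i}(Z,\dot Z)\ge0$. After multiplying by positive rationals, we may assume that $|\gamma_{\sigma i}|\le1$ along all these solutions, in both regimes.

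The new state is $x=(x_1,x_2,x_3,X,\eta)$. Here $X$ has the dimension of $Z$, and $\eta$ has one coordinate $\eta_{\sigma i}$ for each inequality. With

$$Z=x_2Z^0+x_3Z^1+\Lambda X,$$

consider the equations

$$\dot x_2=\dot x_3=0,\qquad \dot\eta_{\sigma i}=\gamma_{\sigma i}(Z,\Lambda\dot X)-\tfrac12(1+\sigma\dot x_1). \tag{4.1}$$

Multiply every constant term by $x_2$. Since $x_2(0)=1$ and $\dot x_2=0$, this does not change the solutions. The equations now have the form $Cx+D\dot x=0$ with rational $C,D$.

Suppose that $x$ is feasible and $J[x]=0$. Then $x_2\equiv1$ and $x_3\equiv\lambda$. Whenever $\dot x_1=\sigma$, the bound $\dot\eta_{\sigma i}\ge-1$ gives $\gamma_{\sigma i}\ge0$. So $(Z,\dot x_1)$ solves (2.5).

Conversely, a solution $(Z,\omega)$ of (2.5) determines $x$ uniquely through $\dot x_1=\omega$, $\dot X=\Lambda^{-1}\dot Z$, (4.1) and $x(0)=\xi_\lambda$. If $\omega=\sigma$, then $\dot\eta_{\sigma i}\in[-1,0]$. Otherwise $\dot\eta_{\sigma i}=\gamma_{\sigma i}\in[-1,1]$. Thus $x$ is feasible and has zero cost. Moreover, $x_4$ is the output register.

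The same construction applies on shorter intervals. By Theorems 2.3 and 3.2, it gives feasible arcs with zero integrand on $[0,b']$, for $b'$ arbitrarily close to $b$. Continue them with velocity $(1,0,\dots,0)$. The integrand is uniformly bounded on feasible arcs, so their costs tend to zero.

Hence the infimum is zero, and the optimal arcs are exactly those of zero cost. Theorems 2.3 and 3.2 give the required bijection. $\square$

**Theorem 4.2.** *The set $S(C,D,b)$ is $\Sigma^1_1$ for every system. Conversely, every $\Sigma^1_1$ subset of $[0,1]^2$ equals $S(C,D,b)$ for a system whose problems $(Q_\lambda)$ all have infimum zero and are relaxation stable.*

**Proof.** The converse follows from (D1) and Theorem 4.1. Relaxation stability holds because the cost is nonnegative on all arcs.

For the first assertion, regard $L^2([0,b];U)$ as a computable Polish space, with the rational step functions $u^1,u^2,\dots$ as its dense sequence. The cost $J(\lambda,u)$ of the arc with velocity $u$, and its terminal coordinate $x_4(b)$, are computable functions of $(\lambda,u)$. The optimal pairs form the effectively closed set

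$$\{(\lambda,u)\mid J(\lambda,u)\le J(\lambda,u^k)\ \text{ for every }k\}.$$

Its image $S(C,D,b)$ is $\Sigma^1_1$ by (D1). $\square$

**Corollary 4.3.** *There is a system for which the set*

$$E=\{\lambda\in[0,1]\mid(Q_\lambda)\text{ has an optimal solution}\}$$

*is not Borel, and $\{k\in\mathbb N\mid2^{-k}\in E\}$ is $\Sigma^1_1$-complete. The same set $E$ is also each of the following.*

1. *The set of $\lambda$ for which $\int_0^b(|Cx+D\dot x|^2-\dot x_1^2)\,dt$ attains its minimum under $\dot x\in[-1,1]^n$ and $x(0)=\xi_\lambda$.*
2. *The set of $\lambda$ for which a fixed autonomous variational problem, with a rational polynomial Lagrangian of degree four that is coercive in the velocity, has a minimizer. The initial point is $(\xi_\lambda,0)$ and the right endpoint is free.*
3. *The set of $\lambda$ for which a Mayer problem with polynomial dynamics, control set $U$, and semialgebraic endpoint constraints depending on $\lambda$ is relaxation stable.*

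**Proof.** Take a $\Sigma^1_1$-complete set $H\subset\mathbb N$ and the set $B_0$ from (D2), which cannot be Borel. Apply Theorem 4.2 to $E\times\{0\}$, where

$$E=\{2^{-k}\mid k\in H\}\cup\{(3+s)/4\mid s\in[0,1]\setminus B_0\}.$$

For assertion 1, add the constant $1$ to the integrand. It becomes nonnegative, its integral has infimum zero, and the arcs of zero cost are those of $(Q_\lambda)$.

For assertion 2, introduce states $\chi_2,\dots,\chi_n$ and use the Lagrangian

$$|Cx+D\dot x|^2+(\dot x_1^2-1)^2+\sum_{i=2}^n(\dot x_i^2+\dot\chi_i^2-1)^2.$$

Every feasible arc of $(Q_\lambda)$ lifts with the same cost by taking $\dot\chi_i=(1-\dot x_i^2)^{1/2}$. Every arc of zero cost projects to a feasible arc of zero cost.

For assertion 3, add two scalar states $\psi,\theta$, and minimize $\theta(b)$ subject to

$$(\dot x,\dot\psi,\dot\theta)\in\{(u,|Cx+Du|^2,0)\mid u\in U\},$$

$$x(0)=\xi_\lambda,\qquad\psi(0)=0,\qquad0\le\theta(0)\le1,\qquad(1-\theta(b))\psi(b)=0.$$

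The minimum is $0$ for $\lambda\in E$ and $1$ otherwise. A minimizing sequence of $(Q_\lambda)$, lifted with $\theta\equiv0$, has a uniformly convergent subsequence. By the usual closure theorem for continuous inclusions with compact convex values, its limit solves the convexified inclusion, and it has $\psi(b)=0$. So the relaxed minimum is always $0$. $\square$

In particular, the value function of the Mayer problem in assertion 3 is not Borel.

## 5. Nonconvergence of discrete approximations

We return to the term (1.3). Let $\operatorname{Opt}(\lambda)$ be the set of optimal solutions of $(Q_\lambda)$. Distances between arcs are measured in the uniform norm.

**Theorem 5.1.** *There is a system such that $(Q_\lambda)$ is relaxation stable and has an optimal solution for every $\lambda\in[0,1]$, and the following holds. For every sequence of Borel maps $X_N:[0,1]\to C([0,b];\mathbb R^n)$ there is a $\lambda$ with*

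$$\limsup_{N\to\infty}\operatorname{dist}\big(X_N(\lambda),\operatorname{Opt}(\lambda)\big)\ge\tfrac12. \tag{5.1}$$

**Proof.** With $B_0,B_1$ from (D2), apply Theorem 4.2 to

$$\big(([0,1]\setminus B_1)\times\{0\}\big)\cup\big(([0,1]\setminus B_0)\times\{1\}\big).$$

Since $B_0\cap B_1=\emptyset$, every $(Q_\lambda)$ is solvable. If $\lambda\in B_i$, then all its optimal solutions satisfy $x_4(b)=i$.

Suppose that (5.1) fails for every $\lambda$. Let $\mu_N(\lambda)$ be the fourth coordinate of $X_N(\lambda)(b)$. The Borel set

$$\{\lambda\mid\limsup_N\mu_N(\lambda)>1/2\}$$

then contains $B_1$ and is disjoint from $B_0$, contrary to (D2). $\square$

To apply this to Euler approximations, replace (1.3) by any real-valued penalty that is Borel in $\lambda$ and continuous in the discrete velocities. The discrete minimizers form a Borel set with nonempty compact sections. Such a set has a Borel selection [8, Theorem 18.18], so some sequence of discrete optimal trajectories satisfies (5.1).

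Theorem 5.1 equally covers adaptive meshes and higher-order schemes with Borel outputs. Since pointwise limits of Borel maps are Borel, it also covers iterated limits of such methods. Taking $X_N$ independent of $N$ shows that optimal trajectories admit no Borel selection in the initial state.

The next result shows that uniqueness does not make an optimal solution computable.

**Theorem 5.2.** *Let $H\subset\mathbb N$ be hyperarithmetical. There is a system such that, for $\lambda=0$ and for every $\lambda=2^{-k}$ with $k\in\mathbb N$, problem $(Q_\lambda)$ has minimum zero and exactly one optimal solution $\bar x^\lambda$. These solutions satisfy*

$$\bar x^{2^{-k}}_4(b)=[k\in H],\qquad \bar x_4^0(b)=\sum_{k\in H}2^{-k}.$$

*Conversely, for any system and any rational $\lambda$, if the optimal solution is unique, then its coordinate $x_4(b)$ is hyperarithmetical.*

**Proof.** By (D3), choose a $\Pi^0_2$ singleton $\{\zeta\}$ and an oracle machine $\mathcal M$ with $\mathcal M^\zeta(k)=[k\in H]$. Let $G$ be defined by these conditions:

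- $\alpha^3=\zeta$, and $\alpha^1$ contains at most one $1$;
- for all $k,j$, if $\alpha^1_k=1$, then $\mathcal M^{\alpha^3}(k)$ halts with output $\alpha^2_j$;
- for all $j$, either $\alpha^1$ contains a $1$, or $\mathcal M^{\alpha^3}(j)$ halts with output $\alpha^2_j$.

Each condition is $\Pi^0_2$. For each of the stated values of $\lambda$ there is exactly one $\alpha\in G$ with $\langle\alpha^1\rangle=\lambda$, and $\langle\alpha^2\rangle$ has the required value. Theorem 4.1 proves the first assertion.

For the converse, let $\mu=x_4(b)$. Theorem 4.2 shows that $\{\mu\}$ is $\Sigma^1_1$. Both $r<\mu$ and $r\ge\mu$ are therefore $\Sigma^1_1$ properties of a rational number $r$, so $\mu$ is hyperarithmetical. $\square$

Some problems that no single convergent algorithm solves can be solved by finitely many successive limits [6]. That is not possible here.

**Corollary 5.3.** *In Theorem 5.2, let $H$ be the set of codes of true sentences of arithmetic. For every $r$ and every computable $\Theta:\mathbb N^{r+1}\to\mathbb Q$,*

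$$\Big|\limsup_{N_r\to\infty}\cdots\limsup_{N_1\to\infty}\Theta(k,N_1,\dots,N_r)-\bar x_4^{2^{-k}}(b)\Big|\ge\tfrac12$$

*for infinitely many $k$. For the single problem $(Q_0)$, the number $\bar x_4^0(b)$ is not a finitely iterated limit of any computable rational array.*

**Proof.** The set of $k$ for which the iterated upper limit exceeds $1/2$ is arithmetical. If the first assertion failed, this set would differ from $H$ by a finite set, contrary to (D3).

A finitely iterated limit of a computable rational array has an arithmetical rational cut. The unique binary expansion of $\bar x_4^0(b)$ is the indicator of $H$, so its cut is not arithmetical. $\square$

Finally, we record the classical Tikhonov argument, which shows that the binary control is necessary for these phenomena.

**Proposition 5.4.** *Replace $U$ by $[-1,1]^n$ in $(Q_\lambda)$. For velocities $u$ that are constant on $N$ equal subintervals, let $J_N(u)$ be the Euler sum of* (1.4). *The minimizers $u_N$ of $J_N(u)+N^{-1/2}\|u\|_2^2$ converge in $L^2$ to an optimal velocity.*

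**Proof.** The cost $J$ is a continuous convex function of the velocity, on a closed bounded convex subset of $L^2$. It therefore has a unique minimizer $\bar u$ of least norm. Let $\bar u_N$ consist of the cell averages of $\bar u$.

Feasible arcs are uniformly Lipschitz, so $|J_N-J|\le c/N$ on the discrete velocities, for some constant $c$. After enlarging $c$, Jensen's inequality gives $J_N(\bar u_N)\le J(\bar u)+c/N$ and $\|\bar u_N\|_2\le\|\bar u\|_2$. Consequently,

$$J(u_N)+N^{-1/2}\|u_N\|_2^2\le J(\bar u)+N^{-1/2}\|\bar u\|_2^2+2c/N.$$

Thus $J(u_N)\to J(\bar u)$ and $\limsup\|u_N\|_2\le\|\bar u\|_2$. Every weak cluster point of $(u_N)$ is $\bar u$, and the norm inequality makes the convergence strong. $\square$
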